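# Iterated Imputation in Kernel Regression: Sharp Variance Bounds for Log-Concave Kernels

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Imputing missing responses by a kernel fit lowers the variance of a Nadaraya–Watson estimator, but it also smooths more. We ask whether any gain remains when the complete-case estimator is allowed the same amount of smoothing. We study any number of imputation rounds, including their self-consistent limit, with continuous and discrete covariates. The comparison is to leading order at an interior point, with a fixed response rate and the same bandwidths in every round.

For products of a symmetric log-concave kernel, we find the smallest possible variance ratio for every missing rate, dimension and number of rounds. The self-consistent estimator never has the smaller variance, and it ties only for the Laplace kernel with one continuous covariate. When the propensity is locally constant, the same ranking holds for mean squared error. These results follow from a sharp inequality between successive convolution powers of a symmetric log-concave density, proved by random walk fluctuation theory and total positivity.

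Keywords: Equivalent kernel; Imputation; Log-concavity; Missing values; Sparre Andersen theorem; Total positivity.

## 1 Introduction

A common treatment of missing responses in nonparametric regression is to fit the complete cases, fill in the fitted values and smooth again. Chu and Cheng (1995) and González-Manteiga and Pérez-González (2004) derived the asymptotic mean squared error of this procedure for local linear smoothers. Chen and Tang (2011) treated the Nadaraya–Watson estimator with mixed covariates. They showed that, at a given bandwidth, imputation lowers the leading variance, because two convolution constants of the kernel satisfy $R_2(K)<R(K)$ and $R_3(K)<R(K)$. On the other hand, Efromovich (2011) showed that a series estimator based on complete cases is already asymptotically minimax. This does not rank two given kernel estimators, but it suggests looking more closely at the source of the gain.

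If one round of imputation helps, it is natural to repeat it, as Healy and Westmacott (1956) did for linear models. For kernel smoothers the limit is the harmonic extension of Zhu, Ghahramani and Lafferty (2003). Du, Zhao and Wang (2017) proved its consistency when the missing fraction vanishes fast enough, and Calder, Slepčev and Thorpe (2023) obtained rates for noiseless responses. We are not aware of an exact comparison with the complete-case estimator.

This paper asks how much variance imputation can save beyond what a wider bandwidth would save. The answer depends on lower bounds for $R_2(K)$, $R_3(K)$ and their higher analogues. For every symmetric log-concave density $\kappa$ on the line, with standard deviation $\sigma_\kappa$, we prove that

$$\kappa(0)\ \le\ 2R(\kappa)\ \le\ \tfrac83R_2(\kappa)\ \le\ \tfrac{16}5R_3(\kappa)\ \le\ \cdots\ \uparrow\ \frac1{\sqrt2\,\sigma_\kappa}, \tag{1.1}$$

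with equality throughout for the Laplace density. The coefficients are the reciprocals of the probabilities that a symmetric random walk stays positive. They are exactly the constants needed to show that self-consistent imputation saves no variance. This class of kernels includes the uniform, triangular, Epanechnikov, biweight and Gaussian kernels.

Parts of (1.1) are known. The first inequality is a standard comparison of Rényi entropies (Fradelizi, Madiman and Wang, 2016). The comparison of the first term with the limit is classical (Ball, 1988), and that of the second term with the limit is due to Białobrzeski and Nayar (2021). A lower bound on $R_3/R$ is a reverse entropy power inequality of order two. The inequalities of Melbourne and Tkocz (2021) and Fu and Li (2026), which are sharp without symmetry, give $R_3/R\ge1/2$. Corollary 9 of Białobrzeski and Nayar (2021) gives $6/(5\sqrt5)\approx0.537$ under symmetry. The sharp value $5/8$, and every link between consecutive terms of (1.1) after the first, appear to be new.

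Section 2 fixes the model and Section 3 defines the iterated estimators. Section 4 states the results, and Section 5 evaluates them for common kernels. Assumptions and proofs are collected in the Appendix.

## 2 Kernel Regression with Missing Responses

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i$ observed when $\delta_i=1$. The covariate $X_i=(X_i^c,X_i^u)$ has $d\ge1$ continuous components and $d_u$ unordered categorical components, the $l$th of which has $c_l\ge2$ levels. Let $f$ be its density and let $w(x)=P(\delta=1\mid X=x)$ be the propensity. We assume

$$E(Y\mid X,\delta=1)=m(X),\qquad var(Y\mid X,\delta=1)=\sigma^2(X).$$

This holds when responses are missing at random, and also in the model of Chen and Tang (2011) with an auxiliary variable.

For a symmetric univariate density $\kappa$ with variance $\sigma_\kappa^2$, put $K(v)=\prod_{l=1}^d\kappa(v_l)$. Combining it with the kernel of Aitchison and Aitken (1976) gives

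$$\mathcal K(y,z)=h^{-d}K\Big(\frac{y^c-z^c}h\Big)\prod_{l=1}^{d_u}\Big\{\lambda_lI(y_l^u=z_l^u)+\frac{1-\lambda_l}{c_l-1}I(y_l^u\ne z_l^u)\Big\}.$$

We use bandwidths of the usual optimal orders, $h=tn^{-1/(d+4)}$ and $1-\lambda_l=\gamma_lh^2$, with constants $t>0$ and $\gamma_l\ge0$. With the convention $0/0=0$, define

$$W_i(y)=\frac{\mathcal K(y,X_i)}{\sum_j\mathcal K(y,X_j)},\qquad W_i^c(y)=\frac{\delta_i\mathcal K(y,X_i)}{\sum_j\delta_j\mathcal K(y,X_j)}.$$

The complete-case estimator is $\hat m_c(y)=\sum_iW_i^c(y)Y_i$.

## 3 Iterating the Imputation

Starting from $\hat m_0=\hat m_c$, let

$$\hat m_{k+1}(y)=\sum_{i=1}^nW_i(y)\{\delta_iY_i+(1-\delta_i)\hat m_k(X_i)\}. \tag{3.1}$$

Then $\hat m_1$ is the imputation estimator of Chen and Tang (2011). The limit $\hat m_\infty=\lim_k\hat m_k$ exists for every sample, as shown in the Appendix. We call it *self-consistent*, since it reproduces the values imputed from it.

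Fix a point $x$, and write $p=w(x)$ and $q=1-p$. For $0\le k\le\infty$, let $N$ be a geometric variable on $\{1,2,\dots\}$ with success probability $p$, truncated at $k+1$. Let $K^{(j)}$ denote the $j$-fold convolution of $K$. With $q^\infty=0$, set

$$G_k=E\,K^{(N)}=\sum_{j=1}^kpq^{j-1}K^{(j)}+q^kK^{(k+1)},\qquad \nu_k=EN=\sum_{j=0}^kq^j. \tag{3.2}$$

The density $G_k$ will be the equivalent kernel of $\hat m_k$. Its covariance matrix is $\nu_k$ times that of $K$.

## 4 Main Results

### 4.1 Bias and Variance at Matched Bandwidths

Write $R(G)=\int G^2$. For $g=f$ or $g=fw$, let

$$B_g(x)=\sigma_\kappa^2\Big\{\tfrac12\mathrm{tr}\nabla^2m(x)+\frac{\nabla m(x)^T\nabla g(x)}{g(x)}\Big\}+\sum_{l=1}^{d_u}\frac{\gamma_l}{c_l-1}\sum_{s\in\mathcal C_l}\frac{g(x^c,s)}{g(x)}\{m(x^c,s)-m(x)\},$$

where $\mathcal C_l$ is the set of cells that differ from $x^u$ in component $l$ only. Then $h^2B_f$ is the leading bias when no responses are missing. We call $B^*=B_{fw}-B_f$ the *selection bias*. It vanishes if the propensity is *locally constant*, meaning that it takes one value over all cells in a neighbourhood of $x^c$.

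Let $\mathcal D=\{(X_i,\delta_i)\}_{i=1}^n$ and $\theta_k=q^k/\nu_k$.

**Theorem 1.** *Under conditions C.1–C.3 in the Appendix, for each fixed $k\in\{0,1,\dots,\infty\}$,*

$$E\{\hat m_k(x)\mid\mathcal D\}-m(x)=\nu_kh^2\{B_f(x)+\theta_kB^*(x)\}+o_p(h^2),$$

$$var\{\hat m_k(x)\mid\mathcal D\}=\frac{\sigma^2(x)R(G_k)}{nh^d\,p\,f(x)}\{1+o_p(1)\}.$$

For $k=0,1$ these are conditional versions of the leading terms in Chen and Tang (2011).

Imputation thus multiplies the smoothing bias $h^2B_f$ by $\nu_k$. The complete-case estimator has the same smoothing bias when its bandwidths $(h,1-\lambda_l)$ are replaced by the *matched bandwidths* $(\nu_k^{1/2}h,\ \nu_k(1-\lambda_l))$. Rescaling of this kind is standard when kernels are compared (Marron and Nolan, 1988). At matched bandwidths, the leading variance of $\hat m_k$ divided by that of $\hat m_c$ is

$$\Phi_k(q)=\nu_k^{d/2}R(G_k)/R(K). \tag{4.1}$$

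The ratio $\Phi_k$ also governs optimal tuning. Fix the $\gamma_l$, suppose that both leading biases are nonzero, and minimize the leading mean squared error (AMSE) of each estimator over $t$. Theorem 1 gives

$$\frac{\min_t\mathrm{AMSE}(\hat m_k)}{\min_t\mathrm{AMSE}(\hat m_c)}=\Big|\frac{B_f+\theta_kB^*}{B_f+B^*}\Big|^{2d/(d+4)}\ \Phi_k(q)^{4/(d+4)}. \tag{4.2}$$

### 4.2 An Inequality for Log-Concave Kernels

For $j\ge0$, define

$$R_j=\kappa^{(j+1)}(0),\qquad a_j=\binom{2j}j4^{-j}.$$

Thus $R_0=\kappa(0)$ and $R_1=R(\kappa)$, while $R_2$ and $R_3$ are the constants of Section 1. By a Laplace density we mean any rescaling of $e^{-|v|}/2$.

**Theorem 2.** *If $\kappa$ is a symmetric log-concave density on $\mathbb R$, then*

$$R_{j+1}\ \ge\ \frac{2j+1}{2j+2}\,R_j\qquad\text{for all }j\ge0. \tag{4.3}$$

*Equivalently, $R_j/a_j$ is nondecreasing, and its limit is $1/(\sqrt2\sigma_\kappa)$. Equality holds in (4.3) for a given $j$ if and only if $\kappa$ is Laplace, or $j=1$ and $\kappa$ is uniform.*

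**Remark 1.** The proof shows that $2R_j/a_j$ is the expected hazard rate of $\kappa$ at the last positive position of a random walk, given that the walk first becomes negative at step $j+1$. This position increases stochastically with $j$, and the hazard rate is nondecreasing.

**Remark 2.** Let $H_2=-\log R$ denote the Rényi entropy of order two. For independent $V_1,\dots,V_j$ with density $\kappa$ and $j\ge2$, Theorem 2 gives

$$H_2(V_1+\dots+V_j)\le H_2(V_1)-\log(2a_{2j-1}),$$

with equality only for the Laplace law. For two summands the increment is at most $\log(8/5)$.

### 4.3 The Efficiency of Imputation

Let $r_j=R_j/R_1$, and let $N'$ be an independent copy of $N$. Since $\int K^{(i)}K^{(j)}=R_{i+j-1}^d$,

$$\Phi_k(q)=\nu_k^{d/2}\,E\big(r_{N+N'-1}^{\,d}\big). \tag{4.4}$$

**Theorem 3.** *Let $K$ be the $d$-fold product of a symmetric log-concave density $\kappa$, and let $0<q<1$.*

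*(a) For $1\le k\le\infty$,*

$$\Phi_k(q)\ge\nu_k^{d/2}E\{(2a_{N+N'-1})^d\},$$

*with equality if and only if $\kappa$ is Laplace.*

*(b) If $d=1$ and $\kappa$ is Laplace, then $\Phi_\infty\equiv1$. In every other case $\Phi_\infty$ increases strictly with $q$ from $\Phi_\infty(0)=1$. For $d=1$, its limit as $q\to1$ is $1/\{2\sqrt2\,\sigma_\kappa R(\kappa)\}$.*

*(c) If $d=1$, then*

$$\Phi_1(q)\ge\sqrt{1+q}\,\Big(1-\frac q2+\frac{q^2}8\Big)\ge\max\Big(1-\frac{q^2}4,\ \frac{5\sqrt2}8\Big).$$

*If $d\ge2$, then $\Phi_1(q)>1$ whenever $q<(39-\sqrt{977})/34\approx0.228$.*

Theorems 1 and 3(b) combine as follows.

**Corollary 1.** *Assume C.1–C.3, with $\kappa$ log-concave, $0<q<1$ and $B^*(x)=0$. Whatever constants $t$ and $\gamma_l$ are used in $\hat m_\infty$, the complete-case estimator with matched bandwidths has the same leading bias and a strictly smaller leading variance. The only exception is the Laplace kernel with $d=1$, for which both leading terms agree.*

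**Remark 3.** At equal bandwidths, one imputation saves a fraction of order $q$ of the variance. By part (c), for $d=1$ the saving at matched bandwidths is at most $q^2/4$. For $d\ge2$ and small $q$, it becomes a loss.

**Remark 4.** Imputation does shrink the selection bias, by the factor $\theta_k$, and $\hat m_\infty$ removes it. When $B^*\ne0$, the first factor in (4.2) can lie on either side of one. For log-concave product kernels, any leading-order advantage of $\hat m_\infty$ must come from that factor.

**Remark 5.** For the Epanechnikov kernel with $d=1$, the bound $\Phi_k\ge1$ already follows from its optimality among nonnegative kernels (Epanechnikov, 1969). That argument fails for a suboptimal kernel, whose shape imputation might improve. The tie in part (b) reflects the known stability of the Laplace law under geometric summation (Kotz, Kozubowski and Podgórski, 2001).

Log-concavity cannot be weakened to unimodality.

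**Proposition 1.** *Let $d=1$, and let $\kappa$ be a mixture, with positive weights, of two Laplace densities of different scales. Then (4.3) is strictly reversed for every $j$, and $\Phi_\infty(q)<1$ for all $0<q<1$.*

## 5 Numerical Comparison

Table 1 evaluates the formulas above; no simulation is involved. We take $q=1/3$, close to the missing rate in the simulations of Chen and Tang (2011).

| Kernel | $r_2$ | $r_3$ | $R(G_1)/R(K)$, $d=1$ | $\Phi_1$, $d=1$ | $\Phi_1$, $d=2$ | $\Phi_\infty(1-)$, $d=1$ |
|---|---|---|---|---|---|---|
| Laplace | 0.750 | 0.625 | 0.847 | 0.978 | 0.984 | 1 |
| Uniform | 0.750 | 0.667 | 0.852 | 0.984 | 0.992 | 1.225 |
| Gaussian | 0.816 | 0.707 | 0.886 | 1.023 | 1.062 | 1.253 |
| Epanechnikov | 0.826 | 0.723 | 0.892 | 1.030 | 1.075 | 1.318 |
| Biweight | 0.828 | 0.723 | 0.893 | 1.031 | 1.077 | 1.310 |

Table 1: Kernel constants and variance ratios. The ratio $R(G_1)/R(K)$ is at equal bandwidths, and $\Phi_1$ is at matched bandwidths, both with $q=1/3$. The last column is the limit as $q\to1$.

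For the biweight kernel with $d=1$, a variance reduction of 11% at equal bandwidths becomes an increase of 3% at matched bandwidths. At a local missing rate of 6.5%, the overall rate in the Census E sample analysed by Chen and Tang, no log-concave kernel lets one imputation save more than 0.11% when $d=1$.

These are leading-order statements and do not exclude gains in small samples. They also do not cover a separate bandwidth for the imputation step or kernels that are not products.

## Appendix: Technical Details

### Technical Assumptions

**C.1** The density $\kappa$ is symmetric, $\kappa(0)>0$, and $\kappa(v)\le Ce^{-|v|/C}$ for some $C$. The bandwidths are as in Section 2.

**C.2** The functions $f$, $m$ and $\sigma^2$ are bounded.

**C.3** In a neighbourhood of $x^c$, and for every cell $s$, the functions $f(\cdot,s)$ and $w(\cdot,s)$ are positive and continuously differentiable, $m(\cdot,s)$ is twice continuously differentiable, and $\sigma^2(\cdot,s)$ is positive and continuous.

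Every symmetric log-concave density satisfies the kernel conditions in C.1. Below, $C$ denotes a constant that may change from line to line.

### Proof of Theorem 1

*Step 1: a Markov chain.* We use the random walk representation of Zhu et al. (2003). Given $\mathcal D$, let $\xi_0=x$, and let the chain $\xi_j$ move from $y$ to $X_i$ with probability $W_i(y)$. Write $\mathbf P$ and $\mathbf E$ for its law and expectation. Let $T$ be the first $j\ge1$ at which $\xi_j$ is a complete case, and let $Y_{(T)}$ be the response there. Iterating (3.1) gives

$$\hat m_k(x)=\mathbf E(Y_{(T)};T\le k)+\mathbf E\{\hat m_c(\xi_k);T>k\}. \tag{A.1}$$

Since $\mathcal K$ is symmetric, the sample splits into closed communicating classes. In a class containing a complete case, $T$ is finite almost surely. In any other class, $\hat m_c=0$. Hence $\hat m_\infty(x)=\mathbf E(Y_{(T)};T<\infty)$ exists. The same argument applies at any starting point; if all the weights there vanish, every $\hat m_k$ is zero there.

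*Step 2: uniform estimates.* Put

$$\hat f(y)=n^{-1}\sum_i\mathcal K(y,X_i),\qquad \hat f_c(y)=n^{-1}\sum_i\delta_i\mathcal K(y,X_i).$$

Let $J=\lceil\log^2n\rceil$ and $\eta=h\log^2n$. Let $\mathcal B$ consist of those $y\in\{x,X_1,\dots,X_n\}$ with $|y^c-x^c|\le J\eta$, and note that $J\eta\to0$.

We use Bernstein's inequality in the following form. Suppose independent summands are bounded by $Ch^{-d}$ and have mean absolute value at most $C$. Since $nh^d\asymp h^{-4}$, their average is within $O(h^2\log^{1/2}n)$ of its mean with probability $1-O(n^{-2})$. For an average evaluated at $y=X_i$, we condition on $X_i$, observe that the $i$th term contributes $O(h^4)$, and take a union bound over $i$.

This gives $\max_i\hat f(X_i)=O_p(1)$ and, uniformly over $y\in\mathcal B$,

$$\hat f(y)=f(x^c,y^u)+o_p(1),\qquad \hat f_c(y)=(fw)(x^c,y^u)+o_p(1). \tag{A.2}$$

Next let $\beta(y)=\sum_iW_i(y)m(X_i)-m(y)$ and $e_0(y)=\sum_iW_i^c(y)m(X_i)-m(y)$. Uniformly over $y\in\mathcal B$,

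$$\beta(y)=h^2B_f(x^c,y^u)+o_p(h^2),\qquad e_0(y)=h^2B_{fw}(x^c,y^u)+o_p(h^2). \tag{A.3}$$

To see this, note that the discrete kernel is $O(h^2)$ between different cells, so that

$$\mathcal K(y,z)|m(z)-m(y)|\le Ch^{1-d}e^{-|z^c-y^c|/(Ch)}.$$

The numerators of $\beta$ and $e_0$, as averages of such terms, are therefore within $O_p(h^3\log^{1/2}n)$ of their means. By Taylor expansion these means are $h^2(gB_g)(x^c,y^u)+o(h^2)$, with $g=f$ and $g=fw$ respectively. Here the cell $y^u$ supplies the derivative terms, cells differing in one component supply the sum in $B_g$, and the remaining cells contribute $O(h^4)$. Dividing by (A.2) proves (A.3).

From any $y\in\mathcal B$, the chain changes cell with probability $O_p(h^2)$. By C.1 and (A.2), it moves a distance greater than $\eta$ with probability $O_p(n^{-3})$. Both bounds are uniform in $y$. It follows that $\xi_0,\dots,\xi_J$ all lie in $\mathcal B$, except with $\mathbf P$-probability $O_p(n^{-2})$.

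The probability of moving from $y$ to an incomplete case is $1-\hat f_c(y)/\hat f(y)$. So there is a constant $\bar q<1$ such that

$$\mathbf P(T>j)\le\bar q^{\,j}+O_p(n^{-2})\quad\text{uniformly in }j\le J. \tag{A.4}$$

For each fixed $j$, we also have

$$\mathbf P(T>j)=q^j+o_p(1),\qquad \mathbf P(\xi_j^u\ne x^u)=o_p(1). \tag{A.5}$$

*Step 3: the bias.* Let $e_k(y)=E\{\hat m_k(y)\mid\mathcal D\}-m(y)$, which is bounded by $2\sup|m|$. By (3.1),

$$e_{k+1}(y)=\beta(y)+\sum_iW_i(y)(1-\delta_i)e_k(X_i).$$

For finite $k$, this gives

$$e_k(x)=\sum_{j=0}^{k-1}\mathbf E\{\beta(\xi_j);T>j\}+\mathbf E\{e_0(\xi_k);T>k\}.$$

By (A.3) and (A.5), the right side equals $h^2\{(\nu_k-q^k)B_f+q^kB_{fw}\}+o_p(h^2)$, as claimed.

For $k=\infty$, iterate the recursion $J$ times. The remainder $\mathbf E\{e_\infty(\xi_J);T>J\}$ is $O_p(n^{-2})$ by (A.4). The $j$th term of the sum is bounded by $\bar q^{\,j}O_p(h^2)+O_p(n^{-2})$, uniformly in $j<J$. We may therefore pass to the limit term by term, and obtain $h^2B_f/p+o_p(h^2)$.

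*Step 4: the variance.* By (A.1), $\hat m_k(x)=\sum_i\omega_iY_i$, where $\omega_i\ge0$, $\sum_i\omega_i\le1$, and

$$\omega_i=\delta_i\sum_{j=1}^k\pi_j(i)+\mathbf E\{W_i^c(\xi_k);T>k\},\qquad \pi_{j+1}(i)=\mathbf E\{W_i(\xi_j);T>j\}.$$

The last term of $\omega_i$ is absent when $k=\infty$.

Let $\Gamma_j(i)=h^d\,\mathbf E\{\mathcal K(\xi_j,X_i);T>j\}$. The weights $W_i$ and $W_i^c$ are at most one everywhere, and are uniformly $O_p\{(nh^d)^{-1}\}$ on $\mathcal B$. By Step 2, for fixed $j$ and uniformly in $i$,

$$nh^d\pi_{j+1}(i)=\frac{\Gamma_j(i)}{f(x)}+o_p(1),\qquad nh^d\,\mathbf E\{W_i^c(\xi_j);T>j\}=\frac{\delta_i\Gamma_j(i)}{pf(x)}+o_p(1). \tag{A.6}$$

Put $F_j(z)=K^{(j)}\{(z^c-x^c)/h\}I(z^u=x^u)$. We claim that, uniformly in $i$,

$$\Gamma_j(i)=q^jF_{j+1}(X_i)+o_p(1).$$

This is clear for $j=0$. If it holds for $j-1$, then (A.6) gives

$$\Gamma_j(i)=h^d\sum_l(1-\delta_l)\pi_j(l)\mathcal K(X_l,X_i)=\frac{q^{j-1}}{f(x)}\cdot\frac1n\sum_l(1-\delta_l)F_j(X_l)\mathcal K(X_l,X_i)+o_p(1)\hat f(X_i).$$

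Bernstein's inequality replaces the average by its mean. Since $K$ is bounded and $(1-w)f$ is bounded and continuous at $x$, that mean is $qf(x)F_{j+1}(X_i)+o(1)$, uniformly in $X_i$. This proves the claim.

For finite $k$ we conclude that

$$\max_i|nh^d\omega_i-v_i|=o_p(1),\qquad v_i=\frac{\delta_iI(X_i^u=x^u)}{pf(x)}\,G_k\Big(\frac{X_i^c-x^c}h\Big). \tag{A.7}$$

The same holds for $k=\infty$. Indeed, (A.4) gives $nh^d\pi_{j+1}(i)\le\bar q^{\,j}O_p(1)+O_p(n^{-1})$ uniformly in $i$ and $j<J$. Moreover $\delta_i\sum_{j>J}\pi_j(i)\le\mathbf P(T>J)=O_p(n^{-2})$, and $\sup K^{(j)}\le\sup K$.

Finally, $\sum_i\omega_i\le1$ and $\sum_iv_i=O_p(nh^d)$. Hence (A.7) implies

$$nh^d\sum_i\omega_i^2\sigma^2(X_i)=\frac1{nh^d}\sum_iv_i^2\sigma^2(X_i)+o_p(1).$$

By Chebyshev's inequality, the right side converges in probability to $\sigma^2(x)R(G_k)/\{pf(x)\}$. ∎

### Proof of Theorem 2

Let $b\le\infty$ be the right endpoint of the support of $\kappa$. On $[0,b)$, the density is positive, continuous and nonincreasing. Put $\bar\kappa(u)=\int_u^\infty\kappa$, and let $\rho=\kappa/\bar\kappa$ be the hazard rate on $[0,b)$. Since

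$$1/\rho(u)=\int_0^\infty\kappa(u+v)/\kappa(u)\,dv,$$

log-concavity makes $\rho$ nondecreasing. It is constant exactly when $\kappa$ is Laplace.

*Step 1: an identity.* Let $S_j$ be a random walk from zero with step density $\kappa$. On $[0,\infty)$, define

$$g_1=\kappa,\qquad g_{j+1}(u)=\int_0^\infty\kappa(u-v)g_j(v)\,dv.$$

Then $g_j$ is the density of $S_j$ on the event $\{S_1>0,\dots,S_j>0\}$. It is positive on $[0,jb)$, and continuous for $j\ge2$.

The theorem of Sparre Andersen (1954; see Feller, 1971, Section XII.7) states that $P(S_1>0,\dots,S_j>0)=a_j$ for every continuous symmetric step distribution. Hence

$$\int_0^\infty g_j=a_j,\qquad \int_0^\infty g_j\bar\kappa=a_j-a_{j+1}=\frac{a_j}{2j+2}. \tag{A.8}$$

Next we use a cyclic shift, as in Spitzer (1956). With $s_0=0$,

$$R_j=\int_{\mathbb R^j}\kappa(s_1-s_0)\kappa(s_2-s_1)\cdots\kappa(s_0-s_j)\,ds_1\cdots ds_j.$$

Up to a null set, split $\mathbb R^j$ into $j+1$ regions according to which of $s_0,\dots,s_j$ is smallest. Consider the map $(s_l)\mapsto(s_{l+i}-s_i)$, with indices taken modulo $j+1$. It is linear and of finite order, so it preserves Lebesgue measure. It also preserves the integrand, and it sends region $i$ onto region $0$. The integral over region $0$ is $\int_0^\infty g_j\kappa$, which therefore equals $R_j/(j+1)$.

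Together with (A.8), this gives

$$\frac{2R_j}{a_j}=\frac{\int_0^b\rho\,g_j\bar\kappa}{\int_0^bg_j\bar\kappa}\quad(j\ge1),\qquad \frac{2R_0}{a_0}=\rho(0). \tag{A.9}$$

*Step 2: monotone likelihood ratio.* This step is the composition argument of total positivity (Karlin, 1964, 1968). For $u<u'$ and $v<v'$, let

$$M(u,u';v,v')=\kappa(u-v)\kappa(u'-v')-\kappa(u-v')\kappa(u'-v).$$

The arguments in the first product lie between those in the second and have the same sum. So $M\ge0$ by log-concavity.

Let $D_j(u,u')=g_j(u)g_{j+1}(u')-g_j(u')g_{j+1}(u)$. Substituting the recursion for $g_j$ gives

$$D_1(u,u')=\int_0^\infty M(u,u';0,v)\kappa(v)\,dv,$$

$$D_{j+1}(u,u')=\iint_{0<v<v'}M(u,u';v,v')D_j(v,v')\,dv\,dv'. \tag{A.10}$$

By induction, $D_j(u,u')\ge0$ for $0\le u<u'$. Thus $g_{j+1}/g_j$ is nondecreasing on $(0,b)$.

*Step 3: the inequality.* By (A.9), for $j\ge1$ the difference $R_{j+1}/a_{j+1}-R_j/a_j$ is a positive multiple of

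$$\iint_{0<u<u'<b}\{\rho(u')-\rho(u)\}D_j(u,u')\bar\kappa(u)\bar\kappa(u')\,du\,du'\ \ge\ 0. \tag{A.11}$$

For $j=0$ the difference is nonnegative because $\rho\ge\rho(0)$. Since $a_{j+1}/a_j=(2j+1)/(2j+2)$, this proves (4.3).

The local limit theorem for bounded densities gives $R_j\sim(2\pi j\sigma_\kappa^2)^{-1/2}$. As $a_j\sim(\pi j)^{-1/2}$, the stated limit follows.

*Step 4: equality.* For a Laplace density, $\rho$ is constant, and (A.9) gives equality for every $j$. For a uniform density, direct calculation gives $R_2/R_1=3/4$.

Now suppose that $\kappa$ is not Laplace, so that $\rho$ is not constant. The inequality for $j=0$ is then strict by (A.9). Let $j\ge1$. If $g_{j+1}/g_j$ is not constant on $(0,b)$ either, the integrand in (A.11) is positive for all $u$ near $0$ and $u'$ near $b$. Equality therefore requires $g_{j+1}=cg_j$ on $(0,b)$ for some $c$. There are three cases.

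(i) Suppose $b=\infty$. Then also $g_{j+2}=cg_{j+1}$. By (A.8), $a_{j+1}/a_j=a_{j+2}/a_{j+1}$, which is false.

(ii) Suppose $b<\infty$ and $j=1$. If $\kappa$ is not uniform, then $c\kappa(0)=g_2(0)=\int_0^b\kappa^2<\kappa(0)/2$, so $c<1/2$. But

$$c\kappa(b-)=g_2(b)=\int_0^b\kappa(b-v)\kappa(v)\,dv$$

is positive and at least $\kappa(b-)/2$. This forces $c\ge1/2$, a contradiction.

(iii) Suppose $b<\infty$ and $j\ge2$. By continuity, proportionality gives $D_j(0,b)=0$. On the rectangle $Q=(0,b)\times(b,2b)$, however,

$$M(0,b;v,v')=\kappa(v)\kappa(v'-b)>0,\qquad D_1(v,v')=\kappa(v)g_2(v')>0.$$

So $D_2(0,b)>0$ by (A.10). If $D_i(0,b)>0$ for some $i\ge2$, then by continuity $D_i>0$ on a subset of $Q$ of positive measure, and (A.10) gives $D_{i+1}(0,b)>0$. Hence $D_j(0,b)>0$, a contradiction. ∎

### Proof of Theorem 3

(a) Theorem 2 gives $r_j\ge2a_j$ for $j\ge1$. Equality holds for all $j$ when $\kappa$ is Laplace, and the inequality is strict at $j=3$ otherwise. Since $P(N=N'=2)>0$, the assertion follows from (4.4).

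(b) For $k=\infty$, we have $\nu_\infty=1/p$ and $P(N+N'-1=j)=jp^2q^{j-1}$. Thus

$$\Phi_\infty(q)=(1-q)^{2-d/2}\sum_{j\ge1}jq^{j-1}r_j^d,\qquad \Phi_\infty(0)=1.$$

Since $r_j\le1$, the series may be differentiated term by term on $[0,1)$. Collecting powers of $q$ gives

$$\Phi_\infty'(q)=(1-q)^{1-d/2}\sum_{j\ge1}j(j+1)q^{j-1}\Big\{r_{j+1}^d-\Big(1-\frac d{2j+2}\Big)r_j^d\Big\}. \tag{A.12}$$

By Theorem 2 and Bernoulli's inequality,

$$r_{j+1}^d\ge\Big(1-\frac1{2j+2}\Big)^dr_j^d\ge\Big(1-\frac d{2j+2}\Big)r_j^d.$$

So every term of (A.12) is nonnegative. All of them vanish when $d=1$ and $\kappa$ is Laplace. In every other case the term with $j=2$ is positive.

For $d=1$, $\Phi_\infty(q)$ is the average of $r_j/(2a_j)$ with weights $2p^{3/2}ja_jq^{j-1}$. These weights sum to one, because $\sum_{j\ge0}a_jq^j=p^{-1/2}$, and each tends to zero as $q\to1$. The limit of $\Phi_\infty$ is therefore $\lim_jr_j/(2a_j)=1/\{2\sqrt2\sigma_\kappa R(\kappa)\}$.

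(c) Part (a) with $k=1$ gives

$$\Phi_1(q)\ge(1+q)^{d/2}\{p^2+2pq(3/4)^d+q^2(5/8)^d\}.$$

For $d=1$ the right side is $\sqrt{1+q}\,(1-q/2+q^2/8)$. Its derivative is $(1+q)^{-1/2}(-q/2+5q^2/16)$, which lies in $[-q/2,0]$ on $[0,1]$. This gives both lower bounds.

For $d=2$ the right side is $1+q(8-39q+17q^2)/64$, which exceeds one in the stated range. By (4.4) and Lyapunov's inequality, $\Phi_1^{1/d}$ is nondecreasing in $d$. This covers all $d>2$. ∎

### Proof of Proposition 1

The characteristic function of $\kappa$ is $\phi(\tau)=E\psi(\tau)$, where $\psi(\tau)=(1+V^2\tau^2)^{-1}$ and the scale $V$ takes two positive values. Since $-\tau\psi'/2=\psi-\psi^2$,

$$-\tau\phi'/2=\phi-\phi^2-var(\psi).$$

Fourier inversion and integration by parts give $2\pi R_j=\int\phi^{j+1}=-(j+1)\int\tau\phi^j\phi'$. Hence

$$\frac{2j+1}{2j+2}R_j-R_{j+1}=\frac1{2\pi}\int\phi^j(\tau)\,var\{\psi(\tau)\}\,d\tau>0.$$

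The identity (A.12) does not require log-concavity, and with $d=1$ all its terms are now negative. ∎
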